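# Jackknifed Discriminative Alignment: Minimax Label Shift Estimation from Fisher Separation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, the class proportions change between domains and the class-conditional laws do not. Shi et al. (2026) estimate the new proportions by matching moments in the subspace of Linear Discriminant Analysis (LDA). Their error bound needs bounded features, a well-conditioned within-class scatter and distinct discriminant eigenvalues. We remove all three conditions with a new affine-invariant estimator, **Jackknifed Discriminative Alignment (JDA)**, and prove a matching lower bound. Consider $K$ balanced classes in dimension $d$, weights bounded above and away from zero, Fisher separation $\gamma\le1$, and $n_S$ source and $n_T$ target observations. The minimax squared error of the weights, averaged over classes and capped at one, is of order

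$$\frac K{\gamma n_S}+\frac K{\gamma n_T}+\frac{Kd}{\gamma^2n_S^2}+\frac d{\gamma(n_S+n_T)}\,\mathbf 1\{\gamma(n_S+n_T)\lesssim Kd\}.$$

No logarithmic factor is lost. In the same setting, the earlier bound is at least of order $d/(\gamma n_T)+Kd^5/(\gamma^3n_S)$.

## 1. Introduction

### 1.1. Background

A classifier is often deployed on a population whose class proportions $q$ differ from the training proportions $p$. If each class keeps its feature distribution, the weights $w_j=q_j/p_j$ correct the difference. They must be estimated without target labels, often from a learned representation of large dimension and unknown covariance. We ask how accurately this can be done when all that is known about the representation is that it separates the classes in Fisher's sense.

### 1.2. Prior Work

**Moment matching.** Lipton et al. (2018) and Azizzadenesheli et al. (2019) match the predictions of a given classifier, and Li et al. (2026) give finite-sample confidence regions in that setting. Dussap et al. (2023) treat any fixed feature map of norm at most $R_Z$. Up to a logarithm, their bound on $\|\hat q-q\|_2$ is $R_Z\Delta_{\min}^{-1/2}(\|w\|_2n_S^{-1/2}+n_T^{-1/2})$, where $\Delta_{\min}$ measures the Euclidean separation of the empirical class means. Dussap (2024) studies a Mahalanobis variant. The closest work is Shi et al. (2026), who learn the moments by LDA. Their Theorem 4.2 is the result we improve.

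**Likelihood, efficiency and lower bounds.** Garg et al. (2020) analyze maximum likelihood, and Tian et al. (2023) study semiparametric moment equations. Vaz et al. (2019) give lower bounds in the sample sizes. Gerber et al. (2023) find a trade-off between labeled and unlabeled data in a related testing problem with a known kernel.

**Many instruments and unknown covariance.** Deleting the diagonal of a hat matrix is the jackknife of Angrist et al. (1999). Its asymptotic theory requires a signal exceeding the square root of the number of instruments (Chao et al., 2012; Mikusheva & Sun, 2022), under leverage conditions that we do not impose. In regression, an unknown covariance can prevent estimation of the signal strength from few samples (Verzelen & Gassiat, 2018; Kong & Valiant, 2018). Our third lower-bound construction adapts this idea.

**The Gap & Challenges.** Bounds for fixed features do not include the cost of learning them. The bound of Shi et al. includes it, but pays high powers of a condition number that is never below $d$. Without that condition number, the covariance and the discriminant directions cannot be estimated uniformly well, so a perturbation analysis of LDA is unavailable.

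### 1.3. Our Method and Contributions

We pool source and target features and condition on the pool. Label shift then becomes an instrumental-variable model with bounded errors, whatever the law of the features. We solve it by jackknifed proximal steps on batches of growing size.

**Contributions.**

(i) Upper bound: Theorem 4.1 holds for all class proportions and sample sizes, assuming only finite second moments and Fisher separation.

(ii) Minimax rate: Theorem 4.3 shows that the bound is optimal jointly in $K,d,\gamma,n_S,n_T$ for balanced classes, $\gamma\le1$, and weights bounded above and away from zero. It exhibits a phase transition at $\gamma(n_S+n_T)\asymp Kd$.

(iii) Generalization: Corollary 4.4 carries the improvement over to the reweighted classifier.

## 2. Preliminaries

### 2.1. Basic setting

Features $Z$ lie in $\mathbb R^d$ and labels $Y$ in $[K]$, with $K\ge2$. We observe $n_S$ i.i.d. labeled source points and, independently, $n_T$ i.i.d. unlabeled target points. The source proportions $p_j>0$ are treated as known, as in Shi et al. Write $\|u\|_p^2=\sum_jp_ju_j^2$, with inner product $\langle\cdot,\cdot\rangle_p$. Our loss is $\|\hat w-w\|_p^2$. For $\hat q_j=p_j\hat w_j$ it gives

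$$\|\hat q-q\|_2^2\le p_{\max}\|\hat w-w\|_p^2.\tag{1}$$

Unmarked norms are Euclidean or operator norms. The letters $c,C,C_0$ denote positive universal constants.

### 2.2. Label Shift

**Assumption 2.1.** In both domains, $Z$ has law $P_j$ given $Y=j$, and $P_j$ has finite second moments. For known $0\le a\le1\le b$,

$$w\in\mathcal W:=\Big\{v\in[a,b]^K:\sum_jp_jv_j=1\Big\}.$$

The choice $a=0$, $b=1/p_{\min}$ allows every $q$. We write $P=\sum_jp_jP_j$ and $Q=\sum_jq_jP_j$.

### 2.3. Fisher Separation

Fix a known $\gamma>0$ and put $\rho=\gamma/(1+\gamma)$.

**Assumption 2.2.** For every $u\in\mathbb R^K$ there is an affine function $g$ with $\mathbb E[g(Z)\mid Y=j]=u_j$ for all $j$ and $\mathbb E_Pg(Z)^2\le\|u\|_p^2/\rho$.

This forces $K\le d+1$. Let $S_W=\mathbb E_P\operatorname{Cov}(Z\mid Y)$ and $S_B=\operatorname{Cov}_P(\mathbb E[Z\mid Y])$. If $S_W$ is invertible, the assumption is equivalent to

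$$\lambda_{K-1}(S_W^{-1/2}S_BS_W^{-1/2})\ge\gamma;$$

see Appendix A.1. This eigenvalue is both the eigengap $\gamma$ and the stability constant $\sigma_{\min}(\tilde A)^2$ of Shi et al.

## 3. Jackknifed Discriminative Alignment

Put $N=n_S+an_T$ and $\Lambda=(n_S+bn_T)/N$. In the method and its analysis, $n_S$ and $n_T$ may be replaced by any smaller positive real numbers.

### 3.1. Pooled Batches

A *batch of size $t\in(0,1]$* consists of independent Poisson numbers of fresh source and target points, with means $n=tn_S$ and $m=tn_T$, listed in random order. Let $O_i$ be the label of point $i$ if it is a source point, and $O_i=0$ otherwise. Define

$$X_{ij}=\mathbf 1\{O_i=j\}/n\quad(j\in[K]),\qquad y_i=\mathbf 1\{O_i=0\}/m.$$

Under label shift, $y-Xw$ has mean zero given the pooled features.

### 3.2. Jackknifed Moment Matching

Let $H$ be the orthogonal projector onto $\{(g(Z_i))_i:g\text{ affine}\}$. Then $\|H(y-Xv)\|$ is the distance between the target moments and the $v$-weighted source moments, in the Mahalanobis metric of the pool. We delete the diagonal:

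$$H_0=H-\operatorname{diag}(H),\qquad J(v)=\tfrac12(y-Xv)^\top H_0(y-Xv).\tag{2}$$

The features enter only through $H$, which makes the method affine invariant.

The objective need not be convex, and we do not need its minimum. Call $\hat v\in\mathcal W$ *stationary* for an objective $\Phi$ if

$$\langle\nabla\Phi(\hat v),\hat v-v\rangle\le\eta:=1/(n_Sn_T)\quad\text{for all }v\in\mathcal W.$$

Any stationary point will do. Projected gradient descent finds one for each of the quadratic objectives below.

### 3.3. Regularized Estimation of Label Ratios

Given a current iterate $v_0$ and a pilot estimate $\tilde w$, we use the objective

$$J(v)+\frac\lambda2\|v-v_0\|_p^2+\frac32\sum_j\hat\omega_j(v_j-\tilde w_j)^2,\tag{3}$$

where

$$\lambda=\frac{\rho}{16t\Lambda N},\qquad\hat\omega_j=\frac1{t^2n_SN}\sum_{i:O_i=j}H_{ii}.$$

The first penalty is a proximal step (Rockafellar, 1976). It protects directions that outliers have hidden in this batch. The second restores the curvature lost with the diagonal.

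**Algorithm 1** Jackknifed Discriminative Alignment

**Require:** both samples, $p,a,b,\gamma$, and $\delta\in(0,1)$. Put $L=\log(e/\delta)$.

*Base procedure.*

1. Draw three batches of size $1/600$. Let $\tilde w$ be stationary for the sum of their objectives (2).
2. Set $v=\mathbf 1$ and $k_0=\lceil\log_2(2+n_S)\rceil$. For $k=k_0,\dots,1$, draw a batch of size $2^{-k}/200$ and replace $v$ by a stationary point of (3) with $v_0=v$.
3. Return $v$, or $\mathbf 1$ if the data ran out.

*Aggregation.*

4. Run the base procedure on $\lceil4L\rceil$ disjoint groups, with both sample sizes divided by $\lceil4L\rceil$.
5. For each output, find the smallest $\|\cdot\|_p$-ball centered there that contains more than half of the outputs.

**Ensure:** the center $\hat w$ of the smallest of these balls.

Steps 4–5 are the standard median device (Hsu & Sabato, 2016).

## 4. Theoretical results

We give the estimation bound, then its optimality, then its consequence for classification. The proofs are in Appendix A.

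### 4.1. Estimation Error

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Put $\theta=\rho/(\Lambda L)$ and*

$$\mathcal E=\frac1\theta\Big(\frac b{n_T}+\frac{b^2}{n_S}\Big)\Big(K+\frac d{\theta n_Sp_{\min}}\Big).$$

*With probability at least $1-\delta$,*

$$\|\hat w-w\|_p^2\le C\mathcal E+\frac{Cb^2d}{\theta N}\,\mathbf 1\{\theta Np_{\min}<C_0d\}.\tag{4}$$

Take $a=0$ and replace $n_T$ by $\min(n_T,n_S/b)$. Then $\Lambda\le2$, and $b/n_T+b^2/n_S$ at most doubles. This gives a bound that is free of $d$.

**Corollary 4.2.** *With these choices, if $n_Sp_{\min}\ge CLd/\rho$, then with probability at least $1-\delta$,*

$$\|\hat w-w\|_p^2\le\frac{CKL}\rho\Big(\frac b{n_T}+\frac{b^2}{n_S}\Big).$$

**Comparison.** Shi et al. assume $\|Z\|\le R_Z$ and $S_W\succeq c_WI$. Put $\kappa=R_Z^2/c_W$, which is at least $d$. Their bound $\epsilon_{q^*}$ on $\|\hat q-q\|_2$ satisfies

$$\frac{\epsilon_{q^*}^2}{p_{\max}}\ge cL\Big(\frac\kappa{\gamma n_T}+\frac{\kappa^5}{\gamma^3n_Sp_{\min}}\Big).\tag{5}$$

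By (1), this is the quantity to compare with ours. Take $b\le1/p_{\min}$, which loses nothing. Our guarantee is then at most a constant times theirs whenever $b=O(1)$ or $n_Sp_{\min}\le d^2n_T$ (Appendix A.1). In the remaining case, their boundedness assumption can save up to a factor $b$ in the target term.

For balanced classes, bounded $b$ and $\gamma\le1$, Corollary 4.2 improves the target term by a factor of order at least $d/K$. It improves the source term by a factor of order at least $d^5/\gamma^2$.

### 4.2. Minimax Optimality

Let $\mathcal M$ be the infimum of all $r$ for which some estimator satisfies $\mathbb P(\|\hat w-w\|_p^2\le r)\ge0.9$ under every model obeying Assumptions 2.1 and 2.2. Define

$$\Psi(x)=\min\Big\{1,\ \frac K{\gamma n_S}+\frac K{\gamma n_T}+\frac{Kd}{\gamma^2n_S^2}+\frac{d\,\mathbf 1\{\gamma(n_S+n_T)\le xKd\}}{\gamma(n_S+n_T)}\Big\}.$$

**Theorem 4.3.** *Let $p$ be uniform, $d\ge K-1$, $0<\gamma\le1$ and $b\ge2$. Suppose that $a=1/b$, or that $a=0$ and $n_T\le n_S$. Then*

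$$c\,\Psi(1/20)\le\mathcal M\le C_b\Psi(C_b),$$

*where $C_b$ depends only on $b$. The upper bound is attained by JDA. The lower bound remains true for models with $\|Z\|\le1$ and $S_W\succ0$.*

Three consequences follow.

- A small constant error requires, and is achieved by, $\gamma n_T\gtrsim K$, $\gamma n_S\gtrsim\sqrt{Kd}$ and $\gamma(n_S+n_T)\gtrsim d$.
- When $a=1/b$, unlabeled data can meet the last requirement. The number of labels can then be far below the dimension.
- For $n_S=n_T=n$, the error falls from order $1/K$ to order $1/d$ as $\gamma n$ passes from a small to a large constant multiple of $Kd$.

### 4.3. Generalization Bound

Let $\mathcal F$ be a class of predictors on $\mathbb R^d$ and let $0\le\ell\le1$ be a loss. Let $\hat f$ minimize the $\hat w$-weighted empirical source risk, and let $f^*$ minimize the target risk $\mathcal R_Q$. Put $\mathcal G=\{(z,j)\mapsto w_j\ell(f(z),j):f\in\mathcal F\}$.

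**Corollary 4.4.** *Under the assumptions of Theorem 4.1, let $\epsilon^2$ be the right side of (4). With probability at least $1-2\delta$,*

$$\mathcal R_Q(\hat f)-\mathcal R_Q(f^*)\le C\epsilon+4\operatorname{Rad}_{n_S}(\mathcal G).$$

## 5. Conclusions

Fisher separation alone suffices for finite-sample label shift estimation. In the setting of Theorem 4.3, the minimax rate and the location of its phase transition are determined up to constants.

We do not claim optimal dependence on $b$, on $\delta$ or on class imbalance. The minimax rate also remains open for large $\gamma$, and for vanishing weights when $n_T\gg n_S$. The estimator needs a lower bound on the separation. Its constants are not tuned, and we report no experiments.

# Supplementary Material

## A. Technical Proofs

Section A.1 relates our assumptions to those of Shi et al. Sections A.2 and A.3 control the noise in one batch. Section A.4 shows that each proximal step contracts the error, up to a term governed by the coordinatewise error of the pilot. Section A.5 bounds that error, and Section A.6 combines the two. The lower bounds are in Section A.7 and the generalization bound is in Section A.8.

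### A.1. Assumptions

*Equivalence with the LDA eigenvalue.* Change coordinates so that $\mathbb E_PZ=0$ and $S_W=I$. Let $\mu_j$ be the class means and let $B$ have columns $\sqrt{p_j}\mu_j$. Then $S_B=BB^\top$ and $B\sqrt p=0$.

The function $g(z)=h_0+h^\top z$ has class means $u$ exactly when $h_0=\sum_jp_ju_j$ and $B^\top h=(\sqrt{p_j}(u_j-h_0))_j$. In that case $\mathbb E_Pg^2=\|u\|_p^2+\|h\|^2$. Since $1/\rho=1+1/\gamma$, Assumption 2.2 says that every $x\perp\sqrt p$ equals $B^\top h$ for some $h$ with $\|h\|^2\le\|x\|^2/\gamma$. This is $\lambda_{K-1}(BB^\top)\ge\gamma$.

*Comparison with Shi et al.* Return to the original coordinates and let $\gamma$ equal the eigenvalue. Their Theorem 4.2 has $\epsilon_{q^*}\ge2\sqrt{p_{\max}/\gamma}\,\Delta_b$. Their equations (20), (57), (71) and (72) give

$$\Delta_b\ge c\sqrt{\kappa L/n_T}+c\,\kappa^{5/2}\gamma^{-1}\sqrt{L/(n_Sp_{\min})},$$

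which proves (5).

Put $\beta=\kappa/\gamma$. Since $\kappa\ge\operatorname{tr}S_W^{-1}(S_W+S_B)\ge d+(K-1)\gamma$, we have $K/\rho\le2\beta$. Next apply Assumption 2.2 to the $j$th basis vector. The slope $h$ satisfies $c_W\|h\|^2\le p_j/\gamma$, and $1=h^\top(\mu_j-\mu_k)\le2R_Z\|h\|$ for $k\ne j$. Hence $b\le1/p_{\min}\le4\beta$.

The bound of Corollary 4.2 is therefore at most $CL\{\beta b/n_T+\beta^2/(n_Sp_{\min})\}$. The right side of (5) is $cL\{\beta/n_T+\kappa^2\beta^3/(n_Sp_{\min})\}$. The claims in Section 4.1 follow when the corollary applies. When its sample-size condition fails, (5) is at least $cb^2$, while our loss never exceeds $b^2$.

Shi et al. condition on the class counts $n_Sp_j$. From such a sample one can simulate $\lfloor n_S/2\rfloor$ i.i.d. points by drawing the labels afresh. By Chernoff's bound this fails with probability at most $Ke^{-n_Sp_{\min}/6}$, which is below $\delta$ under their sample-size condition. So the comparison also holds in their sampling model.

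### A.2. Maximal inequalities over the cube

The next result uses only second moments and loses no logarithm. Its ingredients are classical: Poissonization, symmetrization, contraction and decoupling (Ledoux & Talagrand, 1991; de la Peña & Giné, 1999).

**Proposition A.1.** *Let $X$ have $K$ columns and independent rows $X_i$, each with at most one nonzero entry and with $\mathbb E\|X_i\|^2\le s^2$. Put $\Xi=X-\mathbb EX$. For a fixed matrix $A$, let $\mathsf v(A)=\|A\|_F^2+K\|A\|^2$. Then*

$$\mathbb E\sup_{\|v\|_\infty\le1}\|A\Xi v\|^2\le Cs^2\mathsf v(A).\tag{6}$$

*If $A$ is square with zero diagonal and $\mu>0$, then*

$$\mathbb E\sup_{\|v\|_\infty\le1}\{\langle\Xi v,A\Xi v\rangle-\mu\|v\|^2\}\le Cs^4\mathsf v(A)/\mu.\tag{7}$$

*Proof.* *Independent columns.* Let $\Theta$ have rows $\sum_{l\le\nu_i}\epsilon_{il}X_{il}$. Here the $\nu_i$ are Poisson with mean one, the $\epsilon_{il}$ are uniform signs, the $X_{il}$ are copies of $X_i$, and all are independent. By Poisson splitting, the entries of $\Theta$ are independent and centered. Its columns $\Theta_j$ satisfy

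$$\sum_j\mathbb E\langle\Theta_j,z\rangle^2\le s^2\|z\|^2.\tag{8}$$

Given $(\epsilon_{i1},X_{i1})$, row $i$ has mean $(1-e^{-1})\epsilon_{i1}X_{i1}$. Symmetrization and Jensen's inequality therefore give, for every convex $\Phi$,

$$\mathbb E\Phi(\Xi)\le\mathbb E\Phi\big((2\epsilon_{i1}X_{i1})_i\big)\le\mathbb E\Phi(c_1\Theta),\qquad c_1=2/(1-e^{-1}).\tag{9}$$

*A penalized contraction bound.* Let $\psi$ be 1-Lipschitz, let $B$ be a fixed matrix, and put $\psi_j(x)=\psi(\langle\Theta_j,Bx\rangle)$. With suprema over any fixed set,

$$\mathbb E\sup_x\Big\{\sum_j\psi_j(x)-2\mu\|x\|^2\Big\}\le\sup_x\Big\{\sum_j\mathbb E\psi_j(x)-\mu\|x\|^2\Big\}+\frac{s^2\|B\|_F^2}\mu.\tag{10}$$

Indeed, by symmetrization over the independent columns, the centered part is at most $\mathbb E\sup_x\{2\sum_j\epsilon_j\psi_j(x)-\mu\|x\|^2\}$. We may remove $\psi$ from one summand at a time, because for any functions $R$ and $z$,

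$$\mathbb E_\epsilon\sup_x\{R(x)+\epsilon\psi(z(x))\}\le\tfrac12\sup_{x,x'}\{R(x)+R(x')+|z(x)-z(x')|\}=\mathbb E_\epsilon\sup_x\{R(x)+\epsilon z(x)\}.$$

What remains is at most $\mathbb E\|B^\top\sum_j\epsilon_j\Theta_j\|^2/\mu$. Now (8) gives (10).

*Proof of (6).* We have

$$\sup_{\|v\|_\infty\le1}\|A\Theta v\|^2=\sup_x\Big\{\sum_j|\langle\Theta_j,A^\top x\rangle|-\|x\|^2/4\Big\}.$$

By (8), the sum has mean at most $s\sqrt K\|A\|\|x\|$. So (10) with $\mu=1/8$ yields

$$\mathbb E\sup_{\|v\|_\infty\le1}\|A\Theta v\|^2\le8s^2\mathsf v(A).\tag{11}$$

Combine this with (9).

*Proof of (7).* Let $\Phi(M)=\sup_{\|v\|_\infty\le1}\{v^\top Mv-\mu\|v\|^2\}$, a convex function. Write $\xi_i$ for the rows of $\Xi$, and use primes for independent copies. For a uniformly random index set $I$,

$$\Xi^\top A\Xi=4\,\mathbb E_I\sum_{i\in I,\,l\notin I}A_{il}\xi_i\xi_l^\top.$$

Apply Jensen's inequality, replace $\xi_l$ by $\xi_l'$, and add back the missing terms, which are conditionally centered. Then apply (9) twice. This gives

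$$\mathbb E\Phi(\Xi^\top A\Xi)\le\mathbb E\Phi(4\Xi^\top A\Xi')\le\mathbb E\Phi(\Theta^\top B),\qquad B=4c_1^2A\Theta'.$$

The function $\psi(z)=\sup_{|r|\le1}(rz-\mu r^2/2)$ is 1-Lipschitz and at most $z^2/(2\mu)$. Letting the two copies of $v$ vary separately,

$$\Phi(\Theta^\top B)\le\sup_{\|x\|_\infty\le1}\Big\{\sum_j\psi(\langle\Theta_j,Bx\rangle)-\frac\mu2\|x\|^2\Big\}.$$

Condition on $\Theta'$. By (10) with $\mu/4$, and by (8), the expectation is at most

$$\frac{s^2}{2\mu}\sup_{\|x\|_\infty\le1}\|Bx\|^2+\frac{4s^2}\mu\|B\|_F^2.$$

Average over $\Theta'$ using (11) and (8). ∎

### A.3. The basic inequality for one batch

In Sections A.3–A.5 we study the base procedure with an unlimited supply of data. There we set $L=1$, so that $\theta=\rho/\Lambda$.

For a batch of size $t$, put

$$N_-=n+am=tN,\qquad N_+=n+bm=t\Lambda N,\qquad s^2=\frac1{nN_-},\qquad\sigma^2=\frac b{nm}+b^2s^2.$$

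Then $\eta\le\sigma^2$. With $V=b/n_T+b^2/n_S$, substitution gives

$$\frac{\sigma^2N_+}\rho\le\frac{2V}{t\theta},\qquad\frac{s^2N_+}\rho=\frac1{t\theta n_S},\qquad\frac{N_+}{\rho N_-^2}=\frac1{t\theta N}.\tag{12}$$

*Conditioning on the pool.* The pooled features form a Poisson process with intensity $\bar P=nP+mQ$. Let $\pi_j=p_j\,dP_j/d\bar P$. Then $\sum_j(n+mw_j)\pi_j=1$, so $\sum_j\pi_j\le1/N_-$.

Given the features, the $O_i$ are independent. They equal $j\in[K]$ with probability $n\pi_j(Z_i)$, and $0$ with probability $m\sum_jw_j\pi_j(Z_i)$. Write $\mathbb E_Z$ for this conditional expectation, and put

$$F=\mathbb E_ZX=(\pi_j(Z_i))_{ij},\qquad\Xi=X-F,\qquad e=y-Xw.$$

Then

$$\mathbb E_Z\|X_i\|^2\le s^2,\qquad\mathbb E_Ze_i=0,\qquad\mathbb E_Ze_i^2=\sum_j\frac{w_j(n+mw_j)}{nm}\pi_j(Z_i)\le\frac b{nm}\le\sigma^2.$$

For affine $g$, let $\mathbf g=(g(Z_i))_i$ and $\zeta(g)=F^\top\mathbf g-(p_j\mathbb E[g\mid Y=j])_j$. A Poisson sum $\sum_if(Z_i)$ has mean $\int f\,d\bar P$ and variance $\int f^2d\bar P$. Therefore

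$$\mathbb E\|\mathbf g\|^2\le N_+\mathbb E_Pg^2,\qquad\mathbb E\|\zeta(g)\|^2=\int\sum_j\pi_j^2g^2\,d\bar P\le\frac{\mathbb E_Pg^2}{N_-}.\tag{13}$$

*Noise terms.* We have $\operatorname{tr}H\le2d$, $\|H_0\|_F^2\le2d$, $\|H_0\|\le1$ and $K\le2d$. Let $\Pi$ be the orthogonal projector onto the column space of $H_0F$. It depends only on the features and has rank at most $K$. Define

$$T=\|\Pi e\|+2b\sup_{\|v\|_\infty\le1}\|\Pi\Xi v\|,\qquad r=\Xi^\top H_0e,\qquad M=\Xi^\top H_0\Xi,$$

$$\omega_j=\mathbb E_Z\hat\omega_j=\frac1{N_-}\sum_iH_{ii}F_{ij}.$$

Then $\sum_j\omega_j\le2d/N_-^2$, and

$$\mathbb ET^2\le CK\sigma^2,\quad\mathbb E\|r\|^2\le4ds^2\sigma^2,\quad\mathbb E\|M\|_F^2\le4ds^4,\quad\mathbb E\|\hat\omega-\omega\|^2\le2ds^4.\tag{14}$$

The first bound follows from $\mathbb E_Z\|\Pi e\|^2\le K\sigma^2$ and (6). For the next two, expand over $i\ne l$ and note that terms with different unordered pairs $\{i,l\}$ are conditionally orthogonal. The last quantity is a sum of conditional variances and is at most $s^4\mathbb E\sum_iH_{ii}^2$.

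**Proposition A.2.** *For every $v\in\mathcal W$, with $u=v-w$,*

$$\langle\nabla J(v),u\rangle\ge\tfrac12\|HFu\|^2-\tfrac32\sum_j\omega_ju_j^2-T^2-\langle u,r\rangle+u^\top Mu.$$

*Proof.* Put $S=\|HFu\|$ and $\Delta=\sum_iH_{ii}(Fu)_i^2$. The rows of $F$ are nonnegative and sum to at most $1/N_-$. So Cauchy–Schwarz gives $\Delta\le\sum_j\omega_ju_j^2$. Expanding,

$$\langle\nabla J(v),u\rangle=S^2-\Delta+\langle H_0Fu,2\Xi u-e\rangle-\langle u,r\rangle+u^\top Mu.$$

We have $\|u\|_\infty\le b$ and $\|H_0Fu\|\le S+\sqrt\Delta$. The third term is thus at least $-(S+\sqrt\Delta)T\ge-S^2/2-\Delta/2-T^2$. ∎

### A.4. Contraction of the proximal step

**Proposition A.3.** *There are $\bar\omega_j\ge0$ with $\sum_j\bar\omega_j\le1$, not depending on $v_0$ or $\tilde w$, with the following property. For fixed $v_0,\tilde w\in\mathcal W$, any stationary point $\hat v$ of (3) satisfies*

$$\mathbb E\|\hat v-w\|_p^2\le\frac18\|v_0-w\|_p^2+\frac C{t^2}\Big(\mathcal E+\frac d{\theta N}\sum_j\bar\omega_j(\tilde w_j-w_j)^2\Big).$$

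*Proof.* Put $u=\hat v-w$, $u_0=v_0-w$, $\tilde u=\tilde w-w$ and $S=\|HFu\|$. Let $R=\|r\|+\frac32b\|\hat\omega-\omega\|$. Test stationarity against $w$, and use Proposition A.2 and $2(u_j-\tilde u_j)u_j\ge u_j^2-\tilde u_j^2$. This gives

$$\tfrac12S^2+\lambda\|u\|_p^2\le\eta+T^2+R\|u\|-u^\top Mu+\tfrac32\sum_j\hat\omega_j\tilde u_j^2+\lambda\langle u,u_0\rangle_p.\tag{15}$$

*The noise.* Let $\mu=\lambda p_{\min}/4$ and $U=\sup_{\|v\|_\infty\le1}\{-v^\top Mv-\mu\|v\|^2\}$. By (7), $\mathbb EU\le Cds^4/\mu$. Since $2\mu\|u\|^2\le\frac\lambda2\|u\|_p^2$,

$$R\|u\|-u^\top Mu\le\frac\lambda2\|u\|_p^2+\frac{R^2}{4\mu}+b^2U.$$

*The previous error.* Let $g$ be the function that Assumption 2.2 provides for $u_0$. It does not depend on the batch, so (13) applies to it. Since $H\mathbf g=\mathbf g$,

$$\lambda\langle u,u_0\rangle_p=\lambda\langle HFu,\mathbf g\rangle-\lambda\langle u,\zeta(g)\rangle\le\tfrac12S^2+\tfrac12\lambda^2\|\mathbf g\|^2+\lambda b\sqrt K\|\zeta(g)\|.$$

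*Combining.* Substitute both bounds into (15). The terms $S^2/2$ cancel, so no lower bound on the empirical curvature is needed:

$$\|u\|_p^2\le\lambda\|\mathbf g\|^2+2b\sqrt K\|\zeta(g)\|+\frac2\lambda\Big(\eta+T^2+\frac{R^2}{4\mu}+b^2U+\frac32\sum_j\hat\omega_j\tilde u_j^2\Big).$$

Recall that $\lambda=\rho/(16N_+)$. By (13), the first term has mean at most $\|u_0\|_p^2/16$. The second has mean at most

$$2b\|u_0\|_p\sqrt{\frac K{\rho N_-}}\le\frac{\|u_0\|_p^2}{16}+\frac{16b^2K}{\rho N_-}\le\frac{\|u_0\|_p^2}{16}+\frac{16\mathcal E}t.$$

Set $\bar\omega_j=N_-^2\mathbb E\omega_j/(2d)$. By (14) and $b^2s^2\le\sigma^2$, the third term has mean at most

$$C\Big(\frac{K\sigma^2}\lambda+\frac{ds^2\sigma^2}{\lambda^2p_{\min}}+\frac d{\lambda N_-^2}\sum_j\bar\omega_j\tilde u_j^2\Big).$$

Now apply (12). ∎

### A.5. Coordinatewise accuracy of the pilot

**Proposition A.4.** *Let $C_0$ be large enough, and suppose $\theta Np_{\min}\ge C_0d$. There is an event $\mathcal A$, determined by the pilot step, such that $\mathbb P(\mathcal A)\ge0.95$ and*

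$$\chi:=\max_j\mathbb E[(\tilde w_j-w_j)^2\mathbf 1_{\mathcal A}]\le C\mathcal E/p_{\min}.$$

*Proof.* Here $t=1/600$. If $(\theta n_Sp_{\min})^2<C_0d$, then $\mathcal E/p_{\min}\ge b^2/C_0$ and the claim is trivial. So assume the reverse inequality.

*A left inverse in each batch.* Put $\tau^2=N_+/(\rho p_{\min})$ and $\epsilon_0=1/(\rho N_-p_{\min})$. For $C_0$ large, $K\epsilon_0\le2/(tC_0)\le1/1600$.

For $x\in\mathbb R^K$, let $g_x$ be the affine function of least $L^2(P)$ norm with class means $x_j/p_j$. It is linear in $x$, and $\mathbb E_Pg_x^2\le\|x\|^2/(\rho p_{\min})$. Define the matrix $G$ by $Gx=(g_x(Z_i))_i$, and let $D=F^\top G-I$. By (13), for unit vectors $x$,

$$\mathbb E\|Gx\|^2\le\tau^2,\qquad\mathbb E\|Dx\|^2\le\epsilon_0.$$

By Markov's inequality, the event $\{\|D\|_F\le\frac12,\ \|G\|_F^2\le200K\tau^2\}$ has probability at least $0.99$. On it put $\bar G=G(I+D)^{-1}$, and otherwise put $\bar G=0$. On this event $F^\top\bar G=I$ and $H\bar G=\bar G$, so

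$$u=\bar G^\top HFu\quad\text{for all }u.\tag{16}$$

On the same event, $\bar G=G-\bar GD$ and $\|\bar G\|^2\le800K\tau^2$. Hence $\mathbb E\|\bar Gx\|^2\le2\tau^2+1600K\tau^2\epsilon_0\le3\tau^2$. In other words, $\Gamma=\bar G^\top\bar G$ satisfies

$$\mathbb E\Gamma\preceq3\tau^2I.\tag{17}$$

*Controlling each batch by the other two.* Index the batches by $l$ modulo 3, and work on the event that (16) holds in all three. Put $u=\tilde w-w$ and $S^2=\sum_l\|H_lF_lu\|^2$. Sum Proposition A.2 over the batches. In the error terms of batch $l$, express $u$ through (16) for batches $l+1$ and $l+2$. Stationarity then gives

$$\tfrac12S^2\le\varkappa S^2+S\sum_l\|\bar G_{l+1}r_l\|+\sum_lT_l^2+\eta,\tag{18}$$

where

$$\varkappa=\sum_l\Big(\tfrac32\sum_j\omega_{l,j}(\Gamma_{l+1})_{jj}+\|\bar G_{l+1}M_l\bar G_{l+2}^\top\|_F\Big).$$

The batches are independent, so (12), (14) and (17) yield

$$\mathbb E\sum_j\omega_{l,j}(\Gamma_{l+1})_{jj}\le\frac{6d\tau^2}{N_-^2}\le\frac6{tC_0},$$

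$$\mathbb E\|\bar G_{l+1}M_l\bar G_{l+2}^\top\|_F^2\le36d\tau^4s^4\le\frac{36}{t^2C_0},\qquad\mathbb E\|\bar G_{l+1}r_l\|^2\le12d\tau^2s^2\sigma^2.$$

For $C_0$ large, $\varkappa\le1/4$ with probability at least $0.99$. Also with probability at least $0.99$,

$$\sum_l\big(T_l^2+\|\bar G_{l+1}r_l\|^2\big)\le C\sigma^2(K+d\tau^2s^2).$$

Let $\mathcal A$ be the intersection of these two events and the three events for (16). On $\mathcal A$, (18) gives $S^2\le C\sigma^2(K+d\tau^2s^2)$, and (16) gives $u_j^2\le S^2(\Gamma_1)_{jj}$. By (17) and (12),

$$\chi\le C\tau^2\sigma^2(K+d\tau^2s^2)\le C\mathcal E/p_{\min}.\qquad∎$$

### A.6. Proof of Theorem 4.1

If $\theta Np_{\min}\ge C_0d$, take $\mathcal A$ from Proposition A.4, so that $d\chi/(\theta N)\le C\mathcal E$. Otherwise take $\mathcal A$ to be the whole space, so that $\chi\le b^2$.

Apply Proposition A.3 at each step, conditionally on the past, and multiply by $\mathbf 1_{\mathcal A}$. The final iterate $v$ satisfies

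$$\mathbb E[\|v-w\|_p^2\mathbf 1_{\mathcal A}]\le8^{-k_0}b^2+C\sum_{k=1}^{k_0}8^{1-k}4^k\Big(\mathcal E+\frac{d\chi}{\theta N}\Big)\le C\Big(\mathcal E+\frac{d\chi}{\theta N}\Big).$$

Here we used $8^{-k_0}b^2\le b^2/n_S\le\mathcal E$.

The batch sizes sum to at most $1/100$. By Markov's inequality, the data therefore run out with probability at most $0.02$. Markov's inequality at level $0.03$ in the last display now proves (4), with $L=1$, for the base procedure with probability at least $0.9$.

Dividing both sample sizes by $\lceil4L\rceil\le5L$ has the same effect on this bound as dividing $\theta$ by that number. Let $r_*^2$ be the resulting bound. By Hoeffding's inequality, more than half of the outputs are within $r_*$ of $w$, except with probability $e^{-0.32\lceil4L\rceil}\le\delta$. The selected ball then has radius at most $2r_*$ and contains one of those outputs. Hence $\|\hat w-w\|_p\le3r_*$. Enlarging $C$ and $C_0$ gives (4). ∎

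### A.7. Proof of Theorem 4.3

Write $\bar n=n_S+n_T$, and note that $\gamma/2\le\rho\le\gamma$. Symbols introduced in this section are local to it.

*Upper bound.* Apply Theorem 4.1 with $\delta=0.1$. In both cases $\Lambda\le b^2$ and $N\ge\bar n/b$, and the loss is always at most $b^2$. The only term of (4) that does not appear in $\Psi$ is $Kd/(\gamma^2n_Sn_T)$. There are three cases.

- If $n_T\ge n_S$, it is at most $Kd/(\gamma n_S)^2$.
- If $d\le\gamma n_S$, it is at most $K/(\gamma n_T)$.
- Otherwise $\gamma\bar n<2d$, so $\Psi(C_b)\ge1/2$ and the trivial bound suffices.

*Reduction to testing.* We use Assouad's method. Arrange the classes in $k_*=\lfloor K/2\rfloor$ pairs, and name them $(l,y)$ with $l\in[k_*]$ and $y=\pm1$. In the first $k$ pairs, set $w_{l,y}=1+ys_l$ with $s_l=\pm\epsilon$ and $\epsilon\le1/4$. Give all other classes weight one. Each pair then has probability $2/K$ in both domains.

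Suppose the data laws, averaged over any nuisance parameters, are within total variation $1/2$ whenever a single $s_l$ is flipped. For uniform $s$, any estimator of the $k$ signs then makes at least $k/4$ errors in expectation. It therefore makes at least $k/8$ errors with probability at least $1/7>0.1$. Estimate the sign of $s_l$ by that of $\hat w_{l,1}-\hat w_{l,-1}$. Each error costs at least $2\epsilon^2/K$ in loss, so

$$\mathcal M\ge k\epsilon^2/(4K).\tag{19}$$

*Checking separation.* Let $\alpha^2=1.1\rho\le0.55$. In each construction below, the indicator $\mathbf 1_l$ of each pair is an affine function of $Z$, as is the indicator of the unpaired class if there is one. There is also an affine $\hat y_l$ that vanishes off pair $l$ and satisfies

$$\mathbb E[\hat y_l\mid(l,y)]=y,\qquad\mathbb E_P[\hat y_l^2\mid\text{pair }l]\le\alpha^{-2}.\tag{20}$$

Given $u$, write $u_{l,y}=u_l'+yu_l''$ and take $g=\sum_l(u_l'\mathbf 1_l+u_l''\hat y_l)$, plus the indicator term for the unpaired class. Then $g$ has class means $u$, and $\mathbb E_Pg^2\le\|u\|_p^2/\alpha^2$.

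Within each construction, the slopes of these functions are bounded uniformly over the parameters and over $\|u\|_p\le1$. Since $\alpha^2>\rho$, we may add independent uniform noise on a small centered ball and keep Assumption 2.2. This makes $S_W\succ0$ and cannot increase total variation. All features are bounded, so rescaling gives $\|Z\|\le1$.

In the first two constructions, $Z$ takes at most $d+1$ values, including a private value for the unpaired class. We place them at affinely independent points, so that every function of $Z$ is affine.

*Construction 1: the target term.* Take $k=k_*$. In class $(l,y)$ let $Z=(l,x)$, where $x=\pm1$ has mean $\alpha y$. Then $\hat y_l=\mathbf 1_lx/\alpha$ satisfies (20).

The source law does not depend on $s$. In the target, $x$ has mean $\alpha s_l$ on pair $l$. So a flip costs at most $Cn_T\rho\epsilon^2/K$ in Kullback–Leibler (KL) divergence. Pinsker's inequality and (19) give

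$$\mathcal M\ge c\min\{1,K/(\rho n_T)\}.$$

*Construction 2: the source terms.* We use random signs on paired symbols, as in Paninski (2008). Take $k=k_*$ and

$$J=\Big\lfloor\frac{d+1-(K-2k_*)}{2k_*}\Big\rfloor\ge\max\Big\{1,\frac d{2K}\Big\}.$$

Draw independent uniform signs $\sigma_{lh}$ for $l\le k_*$ and $h\le J$. In class $(l,y)$ let $Z=(l,h,x)$, where $h$ is uniform on $[J]$ and, given $h$, the sign $x$ has mean $\alpha\sigma_{lh}(y-s_l)$. This mean is at most $\bar\alpha=5\alpha/4<0.93$ in absolute value. The function $\hat y_l=\mathbf 1_l(\sigma_{lh}x/\alpha+s_l)$ satisfies (20).

In the target, $x$ has mean zero in every cell $(l,h)$. The target law is therefore free of $s$ and $\sigma$.

Condition on the source labels and cells, whose law is also free of $s$ and $\sigma$. After averaging over $\sigma$, different cells are independent. Consider a cell of pair $l$ with $\nu$ points, and let $\mathrm{KL}_\nu$ be its divergence under a flip of $s_l$. Revealing its sign shows that $\mathrm{KL}_\nu\le C\epsilon^2\nu\alpha^2$. We claim also that

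$$\mathrm{KL}_\nu\le C\epsilon^2\nu(\nu-1)\alpha^4.\tag{21}$$

If $\nu\alpha^2>1$, then $\nu\ge2$ and (21) follows from the first bound. Otherwise put $\vartheta_i=\alpha(y_i-s_l)$. Relative to the uniform law, the observed signs have density

$$\frac12\sum_{\sigma=\pm1}\prod_i(1+\sigma\vartheta_ix_i)=\sum_{|I|\text{ even}}\prod_{i\in I}\vartheta_ix_i.$$

By the AM–GM inequality, this is at least $(1-\bar\alpha^2)^{\nu/2}\ge c$. A flip changes the coefficient of $I$ by at most $2\epsilon|I|\bar\alpha^{|I|}$. Bounding KL by $\chi^2$ and using Parseval's identity,

$$\mathrm{KL}_\nu\le C\epsilon^2\sum_{j\ge2}\binom\nu jj^2\bar\alpha^{2j}\le C\epsilon^2\nu(\nu-1)\bar\alpha^4(1+\bar\alpha^2)^\nu.$$

This proves (21).

Each of the $J$ cell counts is binomial with parameters $n_S$ and $2/(KJ)$. So a flip costs at most $C\epsilon^2\min\{\rho n_S/K,\ \rho^2n_S^2/(Kd)\}$ in total. By Pinsker's inequality and (19),

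$$\mathcal M\ge c\min\Big\{1,\frac K{\rho n_S}+\frac{Kd}{\rho^2n_S^2}\Big\}.\tag{22}$$

*Construction 3: the threshold term.* Suppose $\gamma\bar n\le Kd/20$. We show that $\mathcal M\ge c\min\{1,d/(\rho\bar n)\}$. If $d<2K$ or $\rho\bar n<K$, this follows from (22). Otherwise put

$$J=\lceil8\alpha^2\bar n/K\rceil\le10\rho\bar n/K,\qquad k=\min\{k_*,\lfloor d/(2J)\rfloor\}\ge1,\qquad\epsilon=1/4.$$

Use $K-k_*-1$ coordinates to encode the pair, or the unpaired class, by affinely independent points. Give each pair a block of coordinates that is zero off that pair. The first $k$ blocks have $J+1$ coordinates and the others have one. In all, $K-1+kJ\le d$ coordinates are used.

For $l\le k$, draw independent nuisance vectors $\beta_l$ uniformly from $[-1,1]^J$. Fix a small $\iota>0$. A point of class $(l,y)$ carries in its block the vector

$$A\cdot\big(U,\ \langle\beta_l,U\rangle+\iota y\big),$$

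where $A$ is Bernoulli with mean $\alpha^2$ and $U$ is uniform on $[-1,1]^J$, independently. For $l>k$ the block is $A\iota y$. In both cases, $\hat y_l=\mathbf 1_lAy/\alpha^2$ is a linear function of the block and satisfies (20).

Now flip $s_l$. Condition on all pair memberships, all source labels, all variables $A$ and $U$, and all data outside pair $l$. Their joint law is unchanged by the flip. Let $\nu$ count the points of pair $l$ with $A=1$ in the two samples. Its mean is $2\alpha^2\bar n/K$, so $\mathbb P(\nu>J)\le1/4$.

The remaining data are $\mathbf U\beta_l+\iota\mathbf y$, where $\mathbf U$ is $\nu\times J$ and $\mathbf y\in\{\pm1\}^\nu$ is independent of $\beta_l$. If $\nu\le J$, then $\mathbf U$ has rank $\nu$ almost surely, so $\mathbf U\beta_l$ has a density on $\mathbb R^\nu$. Translation is continuous in $L^1$. Hence, under either value of $s_l$, the conditional law converges in total variation to that of $\mathbf U\beta_l$ as $\iota\to0$.

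By dominated convergence, the two data laws are within $1/4+o(1)$ of each other. For $\iota$ small enough, (19) gives

$$\mathcal M\ge\frac k{64K}\ge c\min\Big\{1,\frac d{\rho\bar n}\Big\}.$$

The largest of the three lower bounds is at least $c\Psi(1/20)$. ∎

### A.8. Generalization bound

Let $\hat p$ be the empirical source proportions, and let $\widehat{\mathcal R}^v$ be the $v$-weighted empirical risk. Since $\hat f$ minimizes $\widehat{\mathcal R}^{\hat w}$ and two losses differ by at most one,

$$\widehat{\mathcal R}^w(\hat f)-\widehat{\mathcal R}^w(f^*)\le\sum_j\hat p_j|\hat w_j-w_j|\le\|\hat w-w\|_p+b\|\hat p-p\|_1.$$

We have $\mathbb E\|\hat p-p\|_1\le\sqrt{K/n_S}$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$ both

$$\|\hat p-p\|_1\le C\sqrt{\frac{K+L}{n_S}}\qquad\text{and}\qquad\sup_{f\in\mathcal F}|\widehat{\mathcal R}^w(f)-\mathcal R_Q(f)|\le2\operatorname{Rad}_{n_S}(\mathcal G)+Cb\sqrt{\frac L{n_S}}$$

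hold. Finally, $\mathcal E\ge b^2KL/n_S$, so both square-root terms contribute at most $C\epsilon$. Intersecting with the event of Theorem 4.1 proves Corollary 4.4. ∎
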